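# The limit of the dual affine scaling algorithm can be a space-filling curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterates of the dual affine scaling algorithm converge for every fraction $\lambda\in(0,1)$ of the step to the boundary. We study how their limit depends on the starting point. Near a starting point whose limit is optimal, the dependence is Hölder. It is Lipschitz there if $\lambda\le 2/3$, or if the restrictions binding at the limit are linearly independent or have rank at most two. For every $\lambda\in(2/3,1)$ we construct a program with five variables and many repeated restrictions, and a segment of starting points whose limits are all optimal and fill a disk. No such example exists with $\lambda\le2/3$ or with fewer variables. For every $\lambda\in(2/3,1)$, the Hölder exponent can be arbitrarily small for programs with four variables.

**key words.** affine scaling algorithm, degeneracy, dependence on the starting point, space-filling curve.

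## 1. Introduction

We consider the dual affine scaling algorithm for a linear program $\Pi$,

$$\text{minimize } c^tx\quad\text{subject to } A^tx\ge b, \tag{1.1}$$

with $n$ variables and $m$ restrictions, which may be redundant or repeated. Following Mascarenhas [M1], we call $\Pi$ *acceptable* if $c\neq0$, $A$ has rank $n$, an optimal solution exists, and the set $\mathcal F^+$ of strictly feasible points is not empty. Let $a_i$ be the columns of $A$ and $\xi_i=a_i^tx-b_i$ the slacks. For a fixed $\lambda\in(0,1)$ the iterates are $x^{k+1}=T(x^k)$, where

$$H=\sum_i\frac{a_ia_i^t}{\xi_i^2},\quad d=H^{-1}c,\quad u_i=\frac{a_i^td}{\xi_i},\quad \chi=\max_iu_i,\quad T(x)=x-\frac{\lambda}{\chi}d. \tag{1.2}$$

Restriction $j$ *blocks* at $x$ if $u_j=\chi$. In this case $T$ agrees at $x$ with the smooth map $T_j(x)=x-\lambda d/u_j$.

Lemma 1 of [M1], also proved in [MTW], says that for each acceptable program there is a constant $K$ such that

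$$\|d\|\le K\,c^td\quad\text{on }\mathcal F^+. \tag{1.3}$$

It follows that $\|x^l-x^k\|\le K(c^tx^k-c^tx^l)$ for $l>k$, so the iterates converge to a point $\bar x(x^0)$. This is Theorem 1 of [M1]. The limit is optimal if the restrictions binding at it are linearly independent or if $n=2$ [M1], and also if $\lambda\le2/3$ [TM]. It can fail to be optimal when $\lambda$ is close to 1 [M2, TT].

We ask how far the existence of $\bar x$ can be improved to regularity of the map $x^0\mapsto\bar x(x^0)$. For the continuous trajectories, Adler and Monteiro [AM] describe the limit through barrier problems that depend on the starting point. For the algorithm with $\lambda>2/3$, the dual estimates and the direction of approach may fail to converge [HV, TsM], and chaotic behavior has been reported for this and related methods [CB, BFGR]. These works concern the manner in which the limit is approached. An irregular approach need not make the limit irregular: as we will see, its effect is damped by the square of the optimality gap. We know of no earlier result on the modulus of continuity of $\bar x$ at starting points with optimal limits.

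Our first two theorems give the regularity that does hold.

**Theorem 1.** *If $\Pi$ is acceptable, $\lambda\in(0,1)$, $x^0\in\mathcal F^+$ and $\bar x(x^0)$ is optimal, then $x^0$ has a neighborhood on which all limits are optimal and $\bar x$ is Hölder continuous.*

**Theorem 2.** *Under the hypotheses of Theorem 1, $\bar x$ is Lipschitz near $x^0$ in each of the following cases:*

*(a) $\lambda\le2/3$;*

*(b) the restrictions binding at $\bar x(x^0)$ are linearly independent;*

*(c) the restrictions binding at $\bar x(x^0)$ have rank at most two.*

Our main result shows what can happen when $\lambda>2/3$ and the binding restrictions have rank three.

**Theorem 3.** *Let $\lambda\in(2/3,1)$, $\alpha\in(0,1]$ and $n\in\{4,5,6\}$. There are an acceptable program with $n$ variables and a closed segment $\Sigma\subset\mathcal F^+$ such that*

*(i) every starting point in $\Sigma$ has an optimal limit;*

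*(ii) $\bar x(\Sigma)$ contains a ball of dimension $n-3$;*

*(iii) $\bar x$ is not Hölder with exponent $\alpha$ on $\Sigma$.*

By Theorem 1, $\bar x$ is continuous on $\Sigma$, so for $n=5$ it is a Peano curve. The program depends on $\lambda$ and $\alpha$. It has many repeated restrictions, and we give no bound on their number.

Theorem 2 shows that this example is minimal in both $\lambda$ and $n$. Take any acceptable program and any segment in $\mathcal F^+$. The starting points to which Theorem 2 applies are covered by countably many open sets on which $\bar x$ is Lipschitz. Every other optimal limit lies on a face of dimension at most $n-3$. Therefore *the optimal limits of a segment have Hausdorff dimension at most $1$ if $\lambda\le2/3$, and at most $\max\{1,n-3\}$ for every $\lambda$.* We do not know whether $n-3$ is attained for $n>6$.

The three theorems are proved in sections 2, 3 and 4. We borrow several ideas. The relation between homogeneous programs and Newton's method, and the potential function argument for $\lambda\le2/3$, come from [T, TM, TsM]. Repeated restrictions were used in [DNPT] to bend the central path. The covering property in Lemma 2 is the mechanism behind the blenders of [BD], and its proof adapts Krener's accessibility argument [K].

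## 2. Hölder continuity

**Proof of Theorem 1.** Let $x^*=\bar x(x^0)$, let $\xi^*$ be its vector of slacks, and put $z(x)=c^t(x-x^*)$. We work in the convex set
$$U=\{x\in\mathcal F^+:\ \xi_i>\xi_i^*/2\text{ for all }i\}.$$
The letter $C$ denotes constants independent of $x$.

Since $c=\sum(u_i/\xi_i)a_i$, we have $c^td=\|u\|^2$ and
$$z=\sum u_i(1-\xi_i^*/\xi_i)\le\sqrt m\,\|u\|.$$
The point $x-d/\chi$ is feasible, so $\|u\|^2\le\chi z$. Using also $\chi\le\|u\|$, we get

$$\|u\|\le\sqrt m\,\chi,\qquad z\le m\chi,\qquad(1-\lambda)z\le z(Tx)\le\gamma z, \tag{2.4}$$

where $\gamma=1-\lambda/\sqrt m$.

If $a_i\ne0$, the program with cost $a_i$ is also acceptable. Applying (1.3) to it and using $a_i^tH^{-1}a_i\le\xi_i^2$, we obtain

$$\|H^{-1}a_i\|\le C\xi_i^2,\qquad|u_i|\le C\xi_i. \tag{2.5}$$

The derivative of $d$ in a direction $h$ is
$$Dd[h]=2\sum_i\frac{H^{-1}a_i}{\xi_i^2}\,u_i\,a_i^th,$$
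so $\|Dd\|\le C\chi$. If $j$ blocks, then $\chi\le C\xi_j$, and
$$Du_j[h]=\frac{a_j^tDd[h]-u_ja_j^th}{\xi_j}$$
is bounded by $C\|h\|$. Moreover, $\|d\|\le K\|u\|^2\le Km\chi^2$. These three estimates bound $DT_j$ uniformly at the points where $j$ blocks. Every one-sided directional derivative of $T$ is that of some blocking $T_j$. Hence $T$ has a Lipschitz constant $C_0\ge1$ on $U$.

By (1.3), all iterates of a point $x$ stay within $Kz(x)$ of $x$. If $k_0$ is large, the iterates of all points in a small ball around $x^{k_0}$ therefore stay in $U$. By (2.4) their limits are optimal. For $x,x'$ in this ball and every $k$,
$$\|\bar x(x)-\bar x(x')\|\le C_0^k\|x-x'\|+C\gamma^k.$$
Choosing $k$ with $(\gamma/C_0)^k$ comparable to $\|x-x'\|$ gives the Hölder exponent $\log(1/\gamma)/\log(C_0/\gamma)$. Since $T^{k_0}$ is locally Lipschitz, Theorem 1 follows •

## 3. Lipschitz continuity

**Proof of Theorem 2.** We keep the notation of section 2 and move $x^*$ to the origin. We first describe a step near $x^*$. This description holds at any optimal point and will be used again in section 4.

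Let $B$ be the set of restrictions binding at $x^*$ and $r$ its rank. By optimality, $c$ is a nonnegative combination of the $a_i$, $i\in B$. The algorithm commutes with affine changes of variables. We can thus take coordinates $x=(X,y)\in\mathbb R^r\times\mathbb R^{n-r}$ in which the restrictions in $B$ involve only $X$, and the first entry of $X$ is $z$. Write $X=z(1,w)$. For $i\in B$ we have $\xi_i=z\ell_i(w)$ with $\ell_i$ affine. Put
$$W=\{w:\ell_i(w)>0,\ i\in B\},\qquad F=-\sum_{i\in B}\log\ell_i.$$

The *cone program* has variable $X$, objective $z$ and restrictions $B$. We denote its maps by $T^0$ and $T_j^0$. Its direction minimizes $\sum_B(a_i^td/\xi_i)^2$ among the vectors with the same first entry. It is therefore a positive multiple of $(1,w-N)$, where $N$ minimizes $\sum_B(1-v_i)^2$ and $v_i=\nabla\ell_i^tN/\ell_i$. In other words, $N$ is the Newton step for $F$, and $\sum v_i=\sum v_i^2$. A nonnegative combination of the $\ell_i$ equals 1, so $\mu=\max(-v_i)\ge0$. A step of the cone program is

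$$t=\frac{\lambda}{1-\lambda+\mu},\quad w^+=\Phi(w)=w+tN,\quad z^+=\frac z{1+t},\quad X^+-X=(z^+-z)(1,w-N). \tag{3.6}$$

We write $\Phi_j$ for the map obtained by replacing $\mu$ with $-v_j$.

Now let $G(x)$ be the contribution to $H$ of the restrictions outside $B$. It is smooth near the origin, and its block $G_{22}$, corresponding to $y$, is positive definite. Put $L=-G_{22}^{-1}G_{21}$. Solving $Hd=c$ by blocks gives
$$d_y=L(x)d_X,\qquad d_X=z^2\big(H_0(w)+z^2(G_{11}+G_{12}L)\big)^{-1}c,$$
where $H_0(w)$ is the matrix $H$ of the cone program at $(1,w)$.

Suppose that $w$ lies in a compact subset of $W$ and $x$ is near the origin. Then $u_i=O(z^2)$ for $i\notin B$, while $\max_Bu_i/z$ is bounded away from zero. Only restrictions in $B$ can block, and when $j$ blocks,

$$X^+=T_j^0(X)+z^3\Theta_j(w,z,y),\qquad y^+-y=L(x)(X^+-X). \tag{3.7}$$

The function $\Theta_j$ is smooth, with bounded derivatives, up to $z=0$.

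We use the following lemma about the cone program.

**Lemma 1.** *Assume (a), (b) or (c).*

*(i) If $\Phi$ maps a nonempty compact subset of $W$ into itself, then $W$ is bounded.*

*(ii) If $W$ is bounded and $\mathcal C\subset W$ is compact, there are $M$ and $\kappa<1$ with the following property. Let $X^0,\dots,X^k$ be iterates of $T^0$ with $w_0,\dots,w_k\in\mathcal C$, and let $J_i=DT^0_j(X^i)$ for any $j$ that blocks at $X^i$. Then*

$$\frac{z_k}{z_0}\,\|J_{k-1}\cdots J_0\|\le M\kappa^k. \tag{3.8}$$

By (2.4) and (2.5), a step in $U$ satisfies $\xi_i^+/\xi_i\ge1-C\xi_i/z$. When $\xi_i/z$ is below a fixed threshold, this is at least $\gamma$, so the ratio $\xi_i/z$ does not decrease. In any case, one step multiplies this ratio by at least $1-\lambda$. Hence the ratios $\xi_i/z$ stay bounded away from zero, uniformly for starting points near $x^0$.

Along the iterates of $x^0$ itself, (1.3) gives $\|X^k\|\le Cz_k$. Thus the limit points of $w_k$ form a nonempty compact subset of $W$. By (3.7), $\Phi$ maps this set into itself, so $W$ is bounded. Consequently there is a compact $\mathcal C\subset W$ that contains $w_k$ for all large $k$ and all starting points near $x^0$. By increasing the first index considered and shrinking the neighborhood of $x^0$, we can keep all these iterates as close to the origin as we wish.

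Replace $y$ by the local coordinate $\eta=y-L(x)X$. By (3.7),
$$\eta^+-\eta=(L(x)-L(x^+))X^+,$$
which is $z^2$ times a smooth function of $(w,z,\eta)$. Since $\partial w/\partial X=O(1/z)$, the Jacobian of a blocking $T_j$ in the coordinates $(X,\eta)$ is

$$\begin{pmatrix}DT_j^0(X)+O(z^2)&O(z^3)\\O(z)&I+O(z^2)\end{pmatrix}. \tag{3.9}$$

Fix $k$ with $M\kappa^k\le1/4$. For $k$ consecutive steps of $\Pi$ close enough to the origin, the left side of (3.8) is at most $1/2$. Otherwise, normalizing and passing to a limit would give iterates of $T^0$ and blocking indices that violate (3.8).

Let $(\delta X^i,\delta\eta^i)$ be a one-sided derivative of the $i$th iterate with respect to the starting point, in a unit direction. Put $g_i=z_i\|\delta X^i\|$ and $e_i=\|\delta\eta^i\|$. By (3.9),
$$g_{i+k}\le\tfrac34g_i+Cz_i^2e_i,\qquad e_{i+k}\le(1+Cz_i^2)e_i+Cg_i.$$
Thus $k$ steps multiply $e+4Cg$ by at most $1+O(z_i^2)$. Since $z_i$ decays geometrically, the $e_i$ are uniformly bounded. The maps $\eta^i$ are therefore uniformly Lipschitz on a ball around $x^0$, and so is $\bar x=(0,\lim\eta^i)$ •

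**Proof of Lemma 1.** The case $r=1$ is trivial, so assume $r\ge2$. We first observe that $F(\Phi(w))<F(w)$ whenever $N\ne0$ and either $\mu=0$ or $\lambda\le2/3$. This is clear if $\mu=0$, because then all $v_i\ge0$. If $\mu>0$, then
$$\sum\log(1+tv_i)\ge t\sum v_i-\frac{t^2\sum v_i^2}{2(1-t\mu)}=t\|v\|^2\Big(1-\frac{\lambda}{2(1-\lambda)(1+\mu)}\Big),$$
which is positive for $\lambda\le 2/3$.

To prove (i), suppose that $W$ is unbounded. Then $N$ never vanishes. In case (a), $F$ strictly decreases at every step. In case (c), $W$ is a half-line and $N$ points away from its endpoint, so $\mu=0$ and the same conclusion holds. In case (b), $z=\sum c_i\xi_i$ with $c_i\ge0$, and some $c_i$ is zero. The corresponding slack does not change, so $\ell_i$ strictly increases. In each case a continuous function strictly increases under $\Phi$, which is impossible on a compact invariant set.

We turn to (ii). In case (b) with $\lambda>2/3$, use the slacks as coordinates, scaled so that $z=\sum\xi_i$. If $j$ blocks, then $\xi_j$ is a largest slack and $\xi_i^+=\xi_i-\lambda\xi_i^2/\xi_j$. With $\theta=\xi_i/\xi_j\in(0,1]$, the absolute sum of row $i$ of the Jacobian is at most
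$$|1-2\lambda\theta|+\lambda\theta^2\le3\lambda-1.$$
Also $\|\xi^+\|_\infty\le\|\xi\|_\infty/(4\lambda)$. Since $(3\lambda-1)/(4\lambda)<1/2$, (3.8) follows.

In the remaining cases it suffices to prove

$$(z_k/z_0)^2\,\|D\Phi_{j_{k-1}}(w_{k-1})\cdots D\Phi_{j_0}(w_0)\|\le M\kappa^k \tag{3.10}$$

for blocking indices $j_i$. Indeed, $\|\delta X\|$ is comparable to $z(|\delta\log z|+\|\delta w\|)$, and a step changes $\delta\log z$ by $O(\|\delta w\|)$. The factor $\rho=z^+/z=1/(1+t)$ is bounded away from 1 on $\mathcal C$. Summing over the steps gives (3.8), with larger $M$ and $\kappa<1$.

In case (a), let $w^*$ be the minimizer of $F$. There $N=0$, $DN=-I$ and $\rho=1-\lambda$. Every $\Phi_j$ has Jacobian $(1-\lambda/(1-\lambda))I$ at $w^*$, which has norm at most 1. Hence $\rho^2\|D\Phi_j\|\le\kappa<1$ in a neighborhood of $w^*$. The function $F$ is bounded on $\mathcal C$ and never increases. It decreases by a fixed amount at each step that starts in $\mathcal C$ outside this neighborhood. The number of such steps is therefore bounded, and (3.10) follows.

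In case (c) with $\lambda>2/3$, we can take $W=(0,1)$ and, by symmetry, consider a point where $N\ge0$. Let $S_l=\sum(w-o_i)^{-l}$, where the $o_i\notin W$ are the zeros of the nonconstant $\ell_i$. Then $N=S_1/S_2$ and $N'=-1+2NS_3/S_2$. We have $\mu=N/(1-w)$. Putting $v=N/w$, we get
$$-1-2\mu\le N'\le-1+2v.$$
Furthermore, $w^+=w(1+tv)$ and $1-w^+=(1-w)(1-\lambda)(1+t)$. Differentiating the last identity, we find that a step multiplies the metric $|dw|/(w(1-w))$ by
$$\frac{|1+t(N'+\mu)/(1+\mu)|}{1+tv}\le\frac{1+t+2tv/(1+\mu)}{1+tv}.$$
If $N=0$, this holds for every blocking index, since all the $\Phi_j'$ equal $1-t$. The right side, multiplied by $\rho^2$, is at most $\max\{\rho,2\rho^2/(1+\mu)\}$. Finally,
$$\frac{2\rho^2}{1+\mu}=\frac{2\rho^2(1-\rho)}{\lambda}\le\frac8{27\lambda}<1.$$
This proves (3.10) and the lemma •

## 4. A space-filling limit

**Proof of Theorem 3.** We take $r=3$ and $w=(p,q)$. Heavily repeated restrictions will determine the Newton step, and two single restrictions will determine the step length. One step stores a chosen function of $p$ in $q$, and the next converts it into a step length. This lets us prescribe how $p$ evolves. We then use $p$ to steer $y$ to any point of a ball.

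*A model for two steps.* Put
$$\mu_0=\tfrac32\lambda-1\in(0,\tfrac12),\qquad\beta=\frac{\mu_0}{1-\mu_0}\in(0,1),\qquad\ell_1=1+\beta p,\qquad\ell_2=1-\beta q.$$
A *model step* with parameter $h$ is (3.6) with
$$N=(-p,\,h-q),\qquad\mu=\max\{-v_1,-v_2\}=\max\Big\{\frac{\beta p}{1+\beta p},\ \frac{\beta(h-q)}{1-\beta q}\Big\}.$$
We also keep a vector $\eta\in\mathbb R^{n-3}$. A model step adds $(z^+-z)^2V(p)$ to it, where $V(p)$ consists of the first $n-3$ entries of $(1,\,4p^2,\,(1+2p)^2)$.

With $h=0$ there is a cycle $(1,1)\to(-1,-1)\to(1,1)$, with $\mu=\mu_0$ and $t=2$ in both steps. The first step is blocked by $\ell_1$ and the second by $\ell_2$. In each step the other function has $v_i>0$.

A *round* is a pair of steps near this cycle, with parameters $h_1,h_2$. It starts at $(p,q)$, passes through $(\sigma(p),q')$ and ends at $(p^+,q^+)$. The function $\sigma$ is rational and nonconstant, and it does not depend on $q$ or $h_1$. Let $t_2,\mu_2$ be the values of $t,\mu$ in the second step. Then
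$$p^+=(1-t_2)\sigma(p),\qquad1-\beta q^+=(1-\beta q')(1-t_2\mu_2).$$

At the cycle, the map $(h_1,h_2)\mapsto(q',\mu_2)$ has a nonsingular triangular Jacobian. So does $(q',\mu_2)\mapsto(p^+,q^+)$, because $1-2\mu_0>0$. Hence there are smooth functions $h_1(p,u)$ and $h_2(p,u)$, defined near $(1,1)$ and vanishing there, for which the round takes $(p,1)$ to $(u,1)$.

With these parameters, describe the round that starts at $(p,q)$ by
$$\Psi(p,q,u)=(p^+,q^+,\rho,\Gamma),\qquad\text{where } z^+=\rho z,\quad\eta^+=\eta+z^2\Gamma.$$
At $(1,1,1)$ we have $\partial p^+/\partial u=1$ and $\partial q'/\partial q=-1$. With $h_2$ fixed,
$$\frac{\partial q^+}{\partial q'}=1-t_2+\frac{t_2^2\mu_2(1-\mu_2)}{\lambda}.$$
Therefore
$$\frac{\partial q^+}{\partial q}=1-\frac{4\mu_0(1-\mu_0)}{\lambda}\in(-\tfrac12,1)\quad\text{at }(1,1,1).$$

Choose a short compact interval $I$ near 1 on which $\sigma'\ne0$, and a small $\varepsilon_0>0$. We can arrange that, on a neighborhood of $I\times[1-\varepsilon_0,1+\varepsilon_0]\times I$,

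$$|\partial q^+/\partial q|\le\kappa<1,\qquad\partial p^+/\partial u\ge1/2. \tag{4.11}$$

We can also arrange that both steps start in $(-2,2)^2$, at points where $\ell_1,\ell_2>0$, that $\mu>\mu_0/2$, and that the nonblocking function has $v_i>0$. The intervals $I$ and $\sigma(I)$ lie on opposite sides of 0.

*Two lemmas.* Given a target $\eta^*$, put $E=(\eta^*-\eta)/z^2$. In a round we have $E=\Gamma+\rho^2E^+$. For $p,u\in I$, let $\varphi_{pu}$ be the homothety $E\mapsto\Gamma+\rho^2E$, with $\Gamma$ and $\rho$ evaluated at $(p,1,u)$.

Fix $e_0$ in the interior of $I$. A *loop* of length $J$ is a sequence $\mathbf e=(e_0,e_1,\d\ldots,e_J)$ of interior points of $I$, called its letters, with $e_J=e_0$. Put
$$\varphi_{\mathbf e}=\varphi_{e_0e_1}\circ\cdots\circ\varphi_{e_{J-1}e_J}.$$

**Lemma 2.** *There are a closed ball $\mathcal D\subset\mathbb R^{n-3}$ of positive radius and finitely many loops of a common length $J$ such that the sets $\varphi_{\mathbf e}(\frac12\mathcal D)$ cover $\mathcal D$. Here $\frac12\mathcal D$ is the concentric ball with half the radius.*

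**Lemma 3.** *Let $\psi:\mathbb R\to\mathbb R$ be smooth and vanish near 0, and let $\delta>0$. There is a finite list of affine functions $\ell(p,q)$, with repetitions, such that the polygon on which they are all nonnegative is bounded and the following holds on $[-2,2]^2$. Each $\ell$ satisfies $|\ell-1|\le\delta$ and $\|\nabla\ell\|\le\delta$, and the Newton step of $-\sum\log\ell$ is within $\delta$ of $(-p,\psi(p)-q)$ in the $C^1$ norm.*

*The program.* Let $\mathcal A$ be the finite set of letters used in Lemma 2. Choose a compact interval $I_0$ in the interior of $I$ that contains $\mathcal A$ in its interior. The remaining parameters are chosen in the order $\omega,\varepsilon,\delta,M,z_0$, with $M$ large and the others small.

Take $\omega$ so small that the intervals $I_e=[e-\omega,e+\omega]$, $e\in\mathcal A$, are disjoint and lie in the interior of $I_0$. Let $f$ be a smooth function from $\mathbb R$ to the interior of $I$ that maps each $I_e$ affinely onto $I_0$, with slope $\Lambda=|I_0|/(2\omega)$. Choose a smooth $\psi$, vanishing near 0, with
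$$\psi(p)=h_1(p,f(p)),\qquad\psi(\sigma(p))=h_2(p,f(p))\qquad(p\in I).$$
Two model steps with $h=\psi(p)$ then give $\Psi(p,q,f(p))$. In this round,
$$|q^+-1|\le\kappa|q-1|,\qquad p^+=f(p)+O(|q-1|).$$
For small $\varepsilon\le\min\{\omega,\varepsilon_0\}$, the round therefore maps $R=I\times[1-\varepsilon,1+\varepsilon]$ into its interior.

The variables of $\Pi$ are $X=(z,X_2,X_3)$ and $y\in\mathbb R^{n-3}$, and its objective is $z$. Let $\zeta$ consist of the first $n-3$ entries of $(z,X_2,z+X_2)$. There are three groups of restrictions:

1. The linear inequalities $z\ell(X_2/z,X_3/z)\ge0$ for the functions in Lemma 3, with the whole list repeated $M$ times.
2. $z+\beta X_2\ge0$ and $z-\beta X_3\ge0$.
3. For each $l$, the two inequalities $1+y_l\pm\zeta_l\ge0$ and two copies of $1-y_l\ge0$.

The first group implies $z\ge0$, with equality only if $X=0$. Thus $\Pi$ is acceptable and its optimal face is $\{0\}\times[-1,1]^{n-3}$. The restrictions binding at the origin are those in the first two groups.

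As $M\to\infty$, the Newton step of the cone program converges to that of Lemma 3, in $C^1$ on compact subsets of $[-2,2]^2$ where $\ell_1,\ell_2>0$. For small $\delta$ and large $M$, the first group has $|v_i|<\mu_0/4$ along the rounds that start in $R$. Hence $\ell_1$ and $\ell_2$ are the unique blocking restrictions in their respective steps, as in the model.

Let $\Delta$ denote the change in one step of $\Pi$. The row of $Hd=c$ corresponding to $y_l$ reads, omitting $l$,
$$\frac{2\Delta y}{(1-y)^2}+\frac{\Delta y+\Delta\zeta}{(1+y+\zeta)^2}+\frac{\Delta y-\Delta\zeta}{(1+y-\zeta)^2}=0.$$
It follows that $\Delta y=g(y,\zeta)\,\zeta\,\Delta\zeta$, where $g$ is smooth and $g(0,0)=1$. Define $\eta_l=\zeta_l^2-2y_l$. Then

$$\Delta\eta_l=(\Delta\zeta_l)^2+2\big(1-g(y_l,\zeta_l)\big)\zeta_l\,\Delta\zeta_l. \tag{4.12}$$

In a model step $\Delta X_2=2p\,\Delta z$, so the vector with entries $(\Delta\zeta_l)^2$ is $(\Delta z)^2V(p)$.

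By (3.7) and (4.12), two steps of $\Pi$ are described by a function
$$(p^+,q^+,\rho,\Gamma)=\mathcal G(p,q,z,\eta)$$
that is smooth for $(p,q)\in R$ and $(z,\eta)$ near $(0,0)$. By the choice of $\delta$ and $M$, we can make $\mathcal G(p,q,0,0)$ as close as we wish to $\Psi(p,q,f(p))$ in $C^1(R)$.

Let $\Sigma$ be the segment
$$X=z_0(1,s,1),\qquad y=0,\qquad s\in I.$$
From now on, a subscript $k$ counts rounds. For small $z_0$, induction shows that $(p_k,q_k)\in R$, that $z_k$ decreases geometrically, and that $\eta_k=O(z_0^2)$. In particular, all limits are optimal, which proves (i).

*Prescribing the values of $p_k$.* Denote derivatives with respect to $s$ by dots, and put
$$D_k=|\dot p_k|+|\dot q_k|+|\dot z_k|/z_k+\|\dot\eta_k\|/z_k^2.$$
The arguments $z$ and $\eta$ contribute $O(z_0)D_k$ to the derivative of $\mathcal G$ along the iterates. With a close enough approximation and small $z_0$, this derivative therefore differs from
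$$\Psi_p\dot p_k+\Psi_q\dot q_k+\Psi_uf'(p_k)\dot p_k$$
by at most $D_k$. Since $\rho\ge(1-\lambda)^2$, (4.11) gives

$$D_{k+1}\le C\big(D_k+|f'(p_k)\dot p_k|\big),\qquad|\dot p_{k+1}|\ge\tfrac12|f'(p_k)\dot p_k|-CD_k. \tag{4.13}$$

The constant $C\ge1$ depends only on $\lambda$ and $\Psi$, and not on $\omega$. We enlarge it so that $D_0\le8C|\dot p_0|$, and we require $\Lambda\ge32C^2$.

If $p_k\in I_e$ and $D_k\le8C|\dot p_k|$, then (4.13) yields

$$|\dot p_{k+1}|\ge\tfrac14\Lambda|\dot p_k|,\qquad D_{k+1}\le2C\Lambda|\dot p_k|\le8C|\dot p_{k+1}|. \tag{4.14}$$

Moreover, $p_{k+1}$ is as close as we wish to $f(p_k)$. When $p_k$ runs through $I_e$, the value $p_{k+1}$ thus runs through every $I_{e'}$, $e'\in\mathcal A$.

By induction, each sequence $e_0,e_1,\ldots$ in $\mathcal A$ determines nested closed intervals $\Sigma_0\supset\Sigma_1\supset\cdots$ of values of $s$. The interval $\Sigma_k$ depends only on $e_0,\ldots,e_k$, and $p_k$ maps it monotonically onto $I_{e_k}$. By (4.14),

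$$D_k\le8C|\dot p_k|\ \text{ on }\Sigma_k,\qquad|\Sigma_k|\le2\omega(4/\Lambda)^k. \tag{4.15}$$

*Reaching a target.* Take any $\eta^*$ in the ball $\eta_0(e_0)+z_0^2\mathcal D$, and put $E_k=(\eta^*-\eta_k)/z_k^2$. Then $E_0\in\mathcal D$ at $s=e_0$.

Suppose that $k$ is a multiple of $J$, that letters have been chosen up to $e_k=e_0$, and that $E_k(s')\in\mathcal D$ for some $s'\in\Sigma_k$. By (4.15),
$$\|\dot E_k\|\le8C(1+2\|E_k\|)\,|\dot p_k|\quad\text{on }\Sigma_k.$$
The total variation of $p_k$ on $\Sigma_k$ is $2\omega$. By Gronwall's inequality, $E_k=E_k(s')+O(\omega)$ throughout $\Sigma_k$.

Choose a loop $\mathbf e$ from Lemma 2 with $\varphi_{\mathbf e}^{-1}(E_k(s'))\in\frac12\mathcal D$, and use it for the next $J$ letters. We may assume that $\mathcal G$ is within $\omega$ of $\Psi(p,q,f(p))$ along the iterates. On $\Sigma_{k+J}$ we then have
$$(p_i,q_i,f(p_i))=(e_i,1,e_{i+1})+O(\omega)\qquad(k\le i<k+J).$$
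The values of $\rho$ and $\Gamma$ in these rounds are within $O(\omega)$ of those defining $\varphi_{\mathbf e}$. Hence
$$E_{k+J}=\varphi_{\mathbf e}^{-1}(E_k(s'))+O(\omega)\quad\text{on }\Sigma_{k+J}.$$
The implied constants depend only on $\lambda$, $\Psi$, $\mathcal D$ and $J$. For small $\omega$, it follows that $E_{k+J}\in\mathcal D$ on all of $\Sigma_{k+J}$, and the construction continues.

At the common point of the intervals $\Sigma_k$, the sequence $E_J,E_{2J},\ldots$ is bounded. Since $z_k\to0$, we get $\eta_k\to\eta^*$, and the limit of the iterates is $(0,-\eta^*/2)$. This proves (ii).

Finally, we require $(\Lambda/4)^\alpha>|\mathcal A|$, which is possible because $\mathcal A$ was fixed before $\omega$. For each $k$, the ball in (ii) is covered by the images of at most $|\mathcal A|^k$ intervals $\Sigma_k$. If $\bar x$ were Hölder with exponent $\alpha$ on $\Sigma$, then by (4.15) the diameters of these images would add up to $O(|\mathcal A|^k(4/\Lambda)^{\alpha k})$. This tends to zero, which is impossible for coverings of a fixed ball. This proves (iii) •

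**Proof of Lemma 2.** Let $Y_0$ be the fixed point of $\varphi_{e_0e_0}$. For a loop $\mathbf e$ and a point $Y$, let $S(\mathbf e,Y)$ be the range of the derivative of $\varphi_{\mathbf e}(Y)$ with respect to the letters $e_1,\ldots,e_{J-1}$. Among loops of all lengths, choose $\mathbf e$ for which $S=S(\mathbf e,Y_0)$ has the largest dimension. We claim that $S=\mathbb R^{n-3}$.

Put $Y_1=\varphi_{\mathbf e}(Y_0)$ and let $\mathbf b$ be any loop. Since $\varphi_{\mathbf b}$ is a homothety, the concatenation $\mathbf{be}$ satisfies
$$S(\mathbf{be},Y_0)\supset S+S(\mathbf b,Y_1).$$
By maximality, $S(\mathbf b,Y_1)\subset S$. Suppose that $\theta\ne0$ is orthogonal to $S$. Then $\theta^t\varphi_{e_0p}\varphi_{pu}\varphi_{ue_0}(Y_1)$ does not depend on $u$, and hence neither does $\theta^t\varphi_{pu}\varphi_{ue_0}(Y_1)$.

In a single model step, $E=(t^2V(p)+E^+)/(1+t)^2$. In the round defining $\varphi_{pu}$, the first value of $t$ does not depend on $u$. The second step starts at the abscissa $\tau=\sigma(p)$ and has $t=1-u/\tau$. Putting $P(u)=\theta^t\varphi_{ue_0}(Y_1)$, we conclude that
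$$P(u)=(2-u/\tau)^2Z(\tau)-(1-u/\tau)^2\,\theta^tV(\tau)$$
for some function $Z$ and all $u,\tau$ in the interiors of $I$ and $\sigma(I)$.

Thus $P$ is a polynomial of degree at most two, and the identity extends to all real $u$. Evaluating it and its derivative at $u=2\tau$ gives
$$P(2\tau)=-\theta^tV(\tau),\qquad2\tau P'(2\tau)=-4\,\theta^tV(\tau).$$
Hence $uP'(u)=4P(u)$ on an interval, which forces $P=0$. Then $\theta^tV$ vanishes on an interval. This is impossible, because the entries of $V$ are linearly independent polynomials. The claim follows.

Append $k$ copies of $e_0$ to $\mathbf e$, and let $Y^k$ be the fixed point of the homothety of the resulting loop. The $Y^k$ are bounded, so $\varphi_{e_0e_0}^k(Y^k)\to Y_0$. For large $k$, the map $\mathbf b\mapsto\varphi_{\mathbf b}(Y^k)$ on loops of this length is therefore a submersion at the extended loop, where its value is $Y^k$. Its image contains a closed ball $\mathcal D$ centered at $Y^k$. Every point of $\mathcal D$ is then the center of some ball $\varphi_{\mathbf b}(\frac12\mathcal D)$, and by compactness finitely many of these balls cover $\mathcal D$ •

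**Proof of Lemma 3.** The function $\phi(p)=p\int_0^p\psi(s)s^{-2}ds$ is smooth and satisfies $p\phi'-\phi=\psi$.

Fix a small $\delta_1>0$. The span of the functions $1/(1+ap)$ with $|a|<\delta_1$ is dense in $C^2[-2,2]$. Indeed, taking derivatives with respect to $a$ at 0 shows that its closure contains every monomial. We can thus choose a finite set $S=-S\subset(-\delta_1,\delta_1)$, containing a nonzero element, and rational numbers $\nu_a$ such that
$$\tilde\phi(p)=-\Big\langle\frac{\nu_a}{1+ap}\Big\rangle$$
is within $\delta_1$ of $\phi$ in $C^2[-2,2]$. The brackets denote the average over $a\in S$.

For a small rational $\epsilon>0$, take the functions $1+ap\pm\epsilon q$, $a\in S$, with integer multiplicities proportional to $1\pm\epsilon\nu_a$. They define a bounded polygon, and they satisfy the required bounds on $\ell$ and $\nabla\ell$ if $\delta_1$ and $\epsilon$ are small. Up to a positive factor, their logarithmic barrier is
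$$F_0(p)+\epsilon^2\Big(q\,\tilde\phi(p)+\tfrac12q^2\vartheta(p)\Big)+O(\epsilon^4)$$
in $C^3([-2,2]^2)$, where
$$F_0=-\langle\log(1+ap)\rangle,\qquad\vartheta=\langle(1+ap)^{-2}\rangle.$$

Divide the second Newton equation by $\epsilon^2$ and let $\epsilon\to0$. The Newton step converges in $C^1$ to
$$N_p=-\frac{F_0'}{F_0''},\qquad N_q=-q-\frac{\tilde\phi+(\tilde\phi'+q\vartheta')N_p}{\vartheta}.$$
Since $S$ is symmetric,
$$F_0'=p\Big\langle\frac{a^2}{1+ap}\Big\rangle,\qquad F_0''=\Big\langle\frac{a^2}{(1+ap)^2}\Big\rangle.$$
Hence $N_p=-p+O(\delta_1)$ in $C^1$. Also $\vartheta=1+O(\delta_1)$ in $C^2$. It follows that
$$N_q=-q-\phi+p\phi'+O(\delta_1)=\psi(p)-q+O(\delta_1)$$
in $C^1$, with a constant that depends only on $\phi$. Taking first $\delta_1$ and then $\epsilon$ small enough proves the lemma •
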